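# Predictive Information and Scaling: The Simplest Member of a Universality Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the scaling limit of a stationary time series implies about its *predictive information*, the mutual information $I_{\rm pred}(N)$ between $N$ observations and the future. The limits considered are self-similar with Hurst exponents in $(0,1)$. Nothing is assumed about the series except stationarity and convergence of its rescaled sums in finite-dimensional distributions. First, we prove that $I_{\rm pred}$ grows at least logarithmically unless the limit has independent increments given its shift-invariant events. Next, for limits driven by a scale-invariant white or Poisson noise, we show that the coefficient of $\ln N$ is at least $\min\{\kappa,1\}$, where $\kappa$ is the information shared by the past and future of the limit per unit of logarithmic scale. We then show that *the ceiling at one is real*: every limit is reached by an ergodic finite-alphabet sequence with block entropy at most $\ln N+O(\sqrt{\ln N})$. Finally, we find the least coefficient exactly in several cases. It is $\min\{\frac12\sum_i(H_i-\frac12)^2,1\}$ for independent fractional Brownian motions, and it is $1$ for linear fractional stable motion with long memory.

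## 1. Introduction: what do critical exponents know?

There are two familiar ways to sort time series. A physicist averages over longer and longer windows, and puts two series in the same universality class if they end up looking alike. An information theorist asks how much a long stretch of the past says about the future.

Nemenman (2000; see also Bialek, Nemenman, and Tishby 2001) proposed the divergent part of this predictive information as the measure of complexity of a series. Learning a model with $K$ parameters gives $(K/2)\ln N$, and learning a smooth function gives a power of $N$. Critical correlations were expected to give $(K^*/2)\ln N$, with $K^*$ tied to the scaling dimension of the order parameter. The relation between the two was left open (Sections 2.4.3 and 2.6 of that work).

Exponents belong to a whole class, while predictive information belongs to one member. We can always record an independent signal next to the order parameter, which raises the predictive information and leaves the order parameter untouched. So a class can fix only a *floor*, and the problem is to find it. A calculation in one model cannot do this, because the bound has to hold for every microscopic mechanism, including deterministic ones.

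Our main result is that *a series whose sums converge to fractional Brownian motion with exponent $H$ has $K^*\ge(H-\frac12)^2$, and this is sharp*. The result follows from a general inequality that also covers non-Gaussian limits. That inequality saturates at $K^*=2$, and we prove that it must: *no scaling limit with exponents in $(0,1)$ can force more than two parameters' worth of predictive information*. In particular, none can force a series into the power-law class.

## 2. A tempting argument

Let $W_n$ be the stationary Gaussian sequence with spectrum $|1-e^{i\omega}|^{-2d}$, where $|d|<\frac12$. Its sums converge to fractional Brownian motion with $H=\frac12+d$. Its partial autocorrelations are $d/(k-d)$ (Hosking 1981), so in nats

$$
I_{\rm pred}(N)=-\frac12\sum_{k\ge1}\min(k,N)\,\ln\!\Big[1-\frac{d^2}{(k-d)^2}\Big]=\frac{d^2}{2}\ln N+O(1). \tag{1}
$$

Averaging cannot create information. It is therefore tempting to conclude that every series with the same limit has a coefficient of at least $d^2/2$, and that the coefficients add when the limit has independent components.

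Take $r$ components with $H=3/4$, so that the proposed bound is $r/32$. We shall see that the conclusion is true for $r\le32$ and false for $r\ge33$.

The flaw lies in the order of limits. A scaling limit describes only scales whose ratio stays bounded. It shows that past and future share information at each large scale, but the information at distant scales might be the same information counted again. To add up $\ln N$ contributions we need some independence across scales, and the series itself supplies none. We will obtain it from the digits of a randomly chosen time.

## 3. Fundamentals

Let $X=(X_n)_{n\in\mathbb Z}$ be stationary, with values in any standard Borel space. We write

$$
I_{\rm pred}(N)=I(X_{-N+1},\dots,X_0\,;\,X_1,X_2,\dots),\qquad c(X)=\liminf_{N\to\infty}\frac{I_{\rm pred}(N)}{\ln N}.
$$

We use $S$ for Shannon entropy. When the block entropy $S(N)$ is finite, $I_{\rm pred}(N)=S(N)-N\mathcal S_0$, where $\mathcal S_0$ is the entropy rate.

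**Universality classes.** A *scaling process* is an $\mathbb R^r$-valued process $Z(t)$, $t\in\mathbb R$, such that

$$
Z_{u,\ell}(t)=\ell^{-H}\,[Z(u+\ell t)-Z(u)]
$$

has the law of $Z$ for all $u\in\mathbb R$ and $\ell>0$. Here $H={\rm diag}(H_1,\dots,H_r)$ with $0<H_i<1$. Such a process is continuous in probability.

For a function $\varphi$ with values in $\mathbb R^r$, define $Y$ by $Y(0)=0$ and $Y(n)-Y(n-1)=\varphi(X_n)$. We say that $X$ is *in the class of $Z$* if, for some $\varphi$,

$$
D_L^{-1}\,Y(\lfloor Lt\rfloor)\longrightarrow Z(t)\qquad(L\to\infty) \tag{2}
$$

in finite-dimensional distributions. The normalization $D_L$ is diagonal, with entries $L^{H_i}$ times slowly varying functions (Lamperti 1962). Tightness of $D_n^{-1}Y(n)$ and regular variation give $D_L^{-1}Y(n)\to0$ in probability whenever $n=o(L)$. Hence $\lfloor Lt\rfloor$ in Eq. (2) may be replaced by any integers $Lt+o(L)$.

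**Information per scale.** A *past feature* $a$ is a finite-valued measurable function of $(Z(t))_{t\le0}$. A *future feature* $b$ is such a function of $(Z(t))_{t\ge0}$. Reading them at successive scales gives a stationary sequence

$$
a_k=a(Z_{0,2^k}),\qquad b_k=b(Z_{0,2^k}).
$$

Writing $s(\cdot)$ for entropy rates in $k$, we define

$$
\kappa(Z)=\sup_{a,b}\frac{s(a)+s(b)-s(a,b)}{\ln2}\in[0,\infty]. \tag{3}
$$

Call a feature *regular* if it depends on finitely many values of $Z$ and is continuous at almost every realization of them. Every feature agrees, off an event of arbitrarily small probability, with a regular one having the same alphabet. By Fano's inequality such a change moves the entropy rates arbitrarily little. So regular features suffice in Eq. (3).

**Limits driven by noise.** Let $\eta$ be a finite collection of independent Gaussian white noises and independently marked Poisson processes on the half-plane of positions and scales, with intensity $du\,d\ell/\ell^2$. The maps $(t,\ell')\mapsto(u+\ell t,\ell\ell')$ preserve this intensity. Let $\eta_{u,\ell}$ be the pullback of $\eta$ under such a map. We call $Z$ *noise-driven* if there is a measurable $F$ such that, for every $u$ and $\ell$, almost surely

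$$
Z(u+\ell)-Z(u)=\ell^H F(\eta_{u,\ell}).
$$

The pair $(Z_{u,\ell},\eta_{u,\ell})$ then has the law of $(Z,\eta)$.

Fractional Brownian motion is noise-driven. Up to a constant it equals

$$
\iint\ell^H\Big[\psi\Big(\frac{t-u}{\ell}\Big)-\psi\Big(\frac{-u}{\ell}\Big)\Big]\,\eta(du,d\ell)
$$

for white noise $\eta$ and a smooth bump $\psi$. The symmetric $\alpha$-stable Lévy process, $1<\alpha<2$, is noise-driven too: put a jump $\pm\ell^{1/\alpha}$ at time $u$ for each Poisson point $(u,\ell)$. So is any scaling process built from these by a formula that commutes with shifts and dilations. This includes the Rosenblatt and higher Hermite processes and linear fractional stable motion.

We can now state the results.

**Theorem 1.** *Let $Z$ be any scaling process. If its class contains a series with $c(X)=0$, then $Z$ has stationary independent increments conditionally on its shift-invariant $\sigma$-field. In particular, if the increments of $Z$ are ergodic, then $Z$ is a Lévy process.*

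**Theorem 2.** *If $Z$ is a noise-driven scaling process, then every $X$ in its class satisfies*

$$
c(X)\ge\min\{\kappa(Z),1\}.
$$

**Theorem 3.** *The class of every scaling process contains an ergodic series with values in $\{-1,0,1\}^r$ for which*

$$
I_{\rm pred}(N)=S(N)\le\ln N+O(\sqrt{\ln N}).
$$

**Theorem 4.** *Let $Z$ be a noise-driven scaling process. In each of the following cases some member of its class has $I_{\rm pred}(N)/\ln N\to\min\{\kappa(Z),1\}$.*

*(a) The components of $Z$ are independent fractional Brownian motions. The value is then $\min\{\frac12\sum_i(H_i-\frac12)^2,\,1\}$.*

*(b) $\kappa(Z)\ge1$. This holds for the linear fractional stable motion of Eq. (11), with $1<\alpha<2$ and $1/\alpha<H<1$.*

*(c) All $H_i>\frac12$, $\mathbb E\ln(1+|Z(1)|)<\infty$, and for some $T>1$ the increments of $Z$ on $[-1,0]$ have finite mutual information with those on $(-\infty,-T]$.*

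## 4. Scaling and predictability

### 4.1 Finding one's place in a time series

Imagine that we hold a complete recording of $X$. Someone picks a random time, reads the past at that time, and invents a statistically correct continuation. We are shown the continuation and asked to guess the time. What we learn cannot exceed the predictive information. On the other hand, the shape of the continuation at scale $L$ is informative about the digit of the time that has weight $L$, and different digits are independent. The following lemma passes to the limit one digit at a time.

**Lemma.** *Let $X$ be in the class of $Z$, with $c(X)<\infty$. Let $a,b$ be regular past and future features, and let $Q\ge2$ be an integer. On one probability space there exist a copy $\omega$ of $Z$ (together with its noise, if it has one), an integer $y$ uniform on $\{0,\dots,Q-1\}$ and independent of $\omega$, and variables $a',b'$ such that:*

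1. *$(a',b')$ has the law of $(a(Z),b(Z))$;*
2. *$(a(Z_{y,1}),a')$ has the law of $(a(Z),a(Z_{U,1}))$, where $U$ is uniform on $[0,1]$ and independent of $Z$;*
3. *$I(y;b'\mid\omega)\le c(X)\ln Q$.*

*Proof.* Choose an integer $T$ such that $a$ involves only times in $[-T,0]$. Given $N$, let $n$ be the largest integer with $TQ^n\le N$. Let $x=\sum_{j<n}x_jQ^j$ be uniform on $\{0,\dots,Q^n-1\}$ and independent of $X$, and put $\Pi=(X_{x-N+1},\dots,X_x)$.

Using fresh randomness, draw $X'$ from the conditional law of the future given that the last $N$ observations are $\Pi$. By stationarity, $(\Pi,X')$ has the true joint law of past and future. Also, $X'$ depends on $(X,x)$ only through $\Pi$. Therefore

$$
I_{\rm pred}(N)=I(X,x\,;X')\ge I(x;X'\mid X)=\sum_{j<n}I(x_j\,;\,X',X,x_{>j}). \tag{4}
$$

The last step is the chain rule, together with the independence of the digits from each other and from $X$.

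Fix $j$. Put $L=Q^j$ and $x^+=\sum_{i>j}x_iQ^i$. Let $a^L(m)$ be the value of $a$ on the path $t\mapsto D_L^{-1}[Y(m+\lfloor Lt\rfloor)-Y(m)]$. Let $b^L$ be the value of $b$ on the similarly rescaled sums of $X'$. Define the finite array

$$
\Omega^L=\big(a^L(x^++vL)\big)_{0\le v<Q}.
$$

This array is independent of $x_j$, and $(\Omega^L,b^L)$ is a function of $(X',X,x_{>j})$. So the $j$th term of Eq. (4) is at least $I(x_j;b^L\mid\Omega^L)$.

For any $j_0$, some term with $j\ge j_0$ is at most $I_{\rm pred}(N)/(n-j_0)$. We can thus choose pairs $(N,j)$ with $j\to\infty$ along which

$$
\limsup I(x_j;b^L\mid\Omega^L)\le c(X)\ln Q .
$$

The tuples $(\Omega^L,x_j,a^L(x),b^L)$ take values in a fixed finite set. Pass to a subsequence along which they converge in law, and call the limit $(\Omega,y,a',b')$. By continuity of information on a finite set, $I(y;b'\mid\Omega)\le c(X)\ln Q$.

Since $x$ is independent of $X$, Eq. (2) and regularity show that $\Omega$ has the law of $(a(Z_{v,1}))_{v<Q}$. It is independent of $y$. The remainder $(x-x^+-x_jL)/L$ becomes uniform on $[0,1]$, so $(\Omega_y,a')$ has the law required in property 2. Property 1 holds because $a^L(x)$ is a function of $\Pi$.

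Finally, draw $\omega$ from its conditional law given $(a(Z_{v,1}))_{v<Q}=\Omega$, using fresh randomness. Then $y$ is independent of $\omega$, and $I(y;b'\mid\omega)=I(y;b'\mid\Omega)$. ∎

We will use property 3 through the Gibbs variational inequality, applied to the posterior of $y$. For any bounded function $\Psi(v,B)$ of a position $v$ and a possible value $B$ of $b$, which may also depend on $\omega$,

$$
c(X)\ln Q\ \ge\ \mathbb E\,\Psi(y,b')-\mathbb E\max_B\ln M(B),\qquad M(B)=\frac1Q\sum_{v<Q}e^{\Psi(v,B)}. \tag{5}
$$

### 4.2 A first case: any memory costs a logarithm

*Proof of Theorem 1.* Let $\mathcal J$ be the $\sigma$-field of events invariant under all shifts $Z\mapsto Z_{u,1}$. Take a function $f$ of the past with $|f|\le\frac12$, and a function $h$ of the future with $|h|\le1$. By the mean ergodic theorem, $\mathbb E[f|\mathcal J]$ is a limit of averages of backward shifts of $f$. Hence $f-\mathbb E[f|\mathcal J]$ is again a function of the past. Suppose that

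$$
\gamma=\mathbb E\big[(f-\mathbb E[f|\mathcal J])\,h\big]>0,
$$

and put $\epsilon=\gamma/10$.

Approximation in $L^1$ gives regular features $a,b$ with values in $[-1,1]$ such that $\mathbb E[ab]\ge\gamma-\epsilon$ and $\|\mathbb E[a|\mathcal J]\|_1\le\epsilon$. Reading both features at a large common scale preserves these two properties. By continuity in probability it also ensures that $\mathbb E|a(Z_{U,1})-a(Z)|\le\epsilon$.

The average of $a(Z_{v,1})$ over integers $v<Q$ is then within $\epsilon$, in $L^1$, of its average over real $v\in[0,Q]$. By the ergodic theorem we can fix $Q$ so large that

$$
\mathbb E\Big|\frac1Q\sum_{v<Q}a(Z_{v,1})\Big|\le3\epsilon .
$$

Apply Eq. (5) with $\Psi(v,B)=\lambda\,a(Z_{v,1})B$ and $\lambda=\gamma/2$. By properties 1 and 2, the first term is at least $\lambda(\gamma-2\epsilon)$. By Hoeffding's lemma, the subtracted term is at most $3\epsilon\lambda+\lambda^2/2$. Thus $c(X)\ln Q\ge\gamma^2/8$, which contradicts $c(X)=0$.

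Replacing $h$ by $-h$ excludes $\gamma<0$ as well. So $\mathbb E[h\,|\,\text{past}]=\mathbb E[h|\mathcal J]$ for every bounded function $h$ of the future. By stationarity the same holds with the origin at any time. Given $\mathcal J$, the increments are therefore independent, and they are stationary because $\mathcal J$ is invariant. ∎

### 4.3 Controlling false matches: the sharp bound

To obtain the right constant, we let the guesser test candidate times for joint typicality with the continuation. The continuation is correlated with the recording in a way we do not know. We must therefore bound the number of false matches for all continuations at once.

*Proof of Theorem 2.* Assume $c(X)<\infty$. Fix regular features $a,b$ with alphabets $\mathsf A,\mathsf B$, and put $\iota=s(a)+s(b)-s(a,b)$. We may assume $\iota>0$, and we must show that $c(X)\ln2\ge\min\{\iota,\ln2\}$. Below, $\delta_1,\delta_2,\delta_3$ depend only on $\epsilon$ and $|\mathsf A|$, and they vanish as $\epsilon\to0$.

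*A local substitute for the past.* Given $\epsilon>0$, choose an integer $\rho\ge1$ and an $\mathsf A$-valued function $a^*$ of the noise in $[-2^\rho,2^\rho]\times[2^{-\rho},2^\rho]$ such that $\mathbb P(a^*\ne a)\le\epsilon$. By Fano's inequality, $s(a^*)\ge s(a)-\delta_1$. Dilation by two acts on the noise as a mixing transformation, so the sequence $(a_k,a_k^*,b_k)$ is ergodic.

Take a large integer $w$, and put $R=2^w$. For $g\ge0$, let *band* $g$ consist of the levels $k$ with $gw\le k<(g+1)w-2\rho-1$. Letting $k$ run over this band, define the words

$$
A_g(v)=\big(a(Z_{v,2^k})\big)_k,\qquad A_g^*(v)=\big(a^*(\eta_{v,2^k})\big)_k,\qquad B_g=(b_k)_k .
$$

The words $A^*$ in different bands use disjoint ranges of scales. Within band $g$, words at positions more than $R^{g+1}$ apart use disjoint ranges of positions. These are the only independence properties we need.

*The test.* For a word $B$, let $\mathcal T_0(B)$ be the set of words $A$ with

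$$
\mathbb P(A_0(0)=A\mid B_0=B)\ge e^{-[s(a,b)-s(b)+\epsilon]w}.
$$

We take this set to be empty if $B$ has probability zero. Let $\mathcal T(B)$ be the set of words $A$ that lie within Hamming distance $\sqrt\epsilon\,w$ of $\mathcal T_0(B)$ and satisfy

$$
\mathbb P(A_0^*(0)=A)\le e^{-[s(a^*)-\epsilon]w}.
$$

The set $\mathcal T_0(B)$ has at most $e^{[s(a,b)-s(b)+\epsilon]w}$ elements, and each Hamming ball has at most $e^{\delta_2w}$. Hence, for every fixed $B$, $g$ and $v$,

$$
\mathbb P\big(A_g^*(v)\in\mathcal T(B)\big)\le e^{-(\iota-\delta_3)w}. \tag{6}
$$

Put $\lambda=\min\{\iota-\delta_3,\ln2\}$, which is positive for small $\epsilon$.

Apply the Lemma with $Q=R^G$ to the compound features $(A_g(0))_{g<G}$ and $(B_g)_{g<G}$. Call the resulting variables $(A'_g)$ and $\mathbf B'=(B'_g)$. For a list of words $\mathbf B=(B^0,\dots,B^{G-1})$, set

$$
\Psi(v,\mathbf B)=\lambda w\sum_{g<G}\mathbf 1\{A_g^*(v)\in\mathcal T(B^g)\}.
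$$

*The true time passes.* We have $A_g^*(y)\in\mathcal T(B'_g)$ unless one of four events occurs.

- $A'_g\notin\mathcal T_0(B'_g)$. By property 1 and the Shannon–McMillan theorem, its probability tends to zero as $w\to\infty$.
- $A_g^*(y)$ is too probable a word to belong to $\mathcal T$. Since $y$ is independent of the noise, the same theorem applies.
- $A_g^*(y)$ and $A_g(y)$ differ in more than $\sqrt\epsilon\,w$ places. By Markov's inequality this has probability at most $\sqrt\epsilon$.
- $A_g(y)\neq A'_g$. By property 2 and self-similarity, this has probability $\mathbb P(A_0(0)\ne A_0(U/R^g))$, which tends to zero as $g\to\infty$.

The first three estimates are uniform in $g$, and none of the four depends on $G$. Therefore

$$
\liminf_{G\to\infty}\frac{\mathbb E\,\Psi(y,\mathbf B')}{Gw}\ge\lambda\,(1-\sqrt\epsilon-\zeta_w),\qquad \lim_{w\to\infty}\zeta_w=0. \tag{7}
$$

*Few false times pass.* Fix $\mathbf B$ and an integer $m$. Then $M(\mathbf B)^m$ is the average, over independent uniform positions $v_1,\dots,v_m$, of

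$$
\prod_{i\le m}\ \prod_{g<G}\exp\big[\lambda w\,\mathbf 1\{A^*_g(v_i)\in\mathcal T(B^g)\}\big].
$$

Call the factor $(i,g)$ *fresh* if $v_i$ is more than $R^{g+1}$ away from each of $v_1,\dots,v_{i-1}$. Given the positions, the fresh factors are independent, and by Eq. (6) each has mean at most $2$. Every other factor is at most $e^{\lambda w}\le R$. This is where the restriction $\lambda\le\ln2$ is used.

Let $q_i$ be the number of factors $(i,g)$ that are not fresh. If $q_i\ge q\ge1$, then $v_i$ lies within $R^{G-q+1}$ of an earlier position. Given the earlier positions, this has probability at most $3mR^{1-q}$. Hence

$$
\mathbb E[R^{q_i}\mid v_1,\dots,v_{i-1}]\le1+3mRG .
$$

Averaging over $v_m,\dots,v_1$ in turn gives

$$
\mathbb E\,M(\mathbf B)^m\le\big[2^G(1+3mRG)\big]^m .
$$

There are at most $|\mathsf B|^{Gw}$ lists $\mathbf B$. By Jensen's inequality,

$$
\mathbb E\max_{\mathbf B}\ln M(\mathbf B)\le\frac1m\ln\sum_{\mathbf B}\mathbb E\,M(\mathbf B)^m\le\frac{Gw\ln|\mathsf B|}{m}+G\ln2+\ln(1+3mRG). \tag{8}
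$$

Insert Eqs. (7) and (8) into Eq. (5), divide by $Gw$, and let $G\to\infty$:

$$
c(X)\ln2\ge\lambda(1-\sqrt\epsilon-\zeta_w)-\frac{\ln|\mathsf B|}{m}-\frac{\ln2}{w}.
$$

Letting $m\to\infty$, then $w\to\infty$, and then $\epsilon\to0$ finishes the proof. ∎

## 5. Beyond the logarithm? The role of a clock

The guessing game cannot yield more than $\ln N$, because that is the entropy of the time being guessed. We now show that this limit is reached by an actual series. Its fluctuations are drawn once and written into a fixed table, and the table is read out by a binary counter. The only thing left for an observer to learn is the state of the counter.

*Proof of Theorem 3.*

*The table.* Let $\theta=\sum_{j\ge0}\theta_j2^j$ be a uniform 2-adic integer. Addition of one preserves its law and is ergodic. Let $\theta[k]\in[0,2^{2k+1})$ be the integer formed by the digits in positions $k^2\le j<(k+1)^2$. Define

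$$
j_k=k^2+\big(\theta[k+2]\bmod(2k+1)\big),\qquad t_k(\theta)=\sum_{j_k\le j<j_{k+1}}\theta_j2^j .
$$

The cut $j_k$ lies in $[k^2,(k+1)^2)$ and takes any given value with probability $O(1/k)$.

Take independent copies $Z^{k,i}$ of $Z$, for $k\ge k_0$ and $0\le i<2^{2k+9}$. The constant $k_0$ is chosen below. Define the $k$th *layer* by

$$
P_k(\theta)=\big\lfloor Z^{k,\,\theta[k+4]}\big(t_k(\theta)\big)\big\rfloor ,
$$

with each coordinate clipped at $\pm\lceil k\,2^{H(k+2)^2}\rceil$, where $H$ is the exponent of that coordinate. Since $t_k<2^{(k+2)^2}$, the probability of clipping tends to zero with $k$. The layer $P_k$ depends only on the digits in positions $k^2\le j<(k+5)^2$. Thus the sum

$$
Y^*(n)=\sum_{k\ge k_0}[P_k(\theta+n)-P_k(\theta)]
$$

has finitely many nonzero terms almost surely.

*The limit, averaged over tables.* Fix times $\tau_1,\dots,\tau_m$. For an integer $L$, define $k$ by $k^2\le\log_2L<(k+1)^2$. Because of the clipping, the layers below $k-2$ contribute $O(k^22^{H(k-1)^2})=o(L^H)$ in each coordinate, for every table. We drop them.

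With probability tending to one, two things hold. No cut lies within $\sqrt k$ of $\log_2L$, and adding any $\lfloor L\tau_i\rfloor$ to $\theta$ changes no digit in a position above $\log_2L+\sqrt k$. On this event let $p\in\{k-1,k\}$ satisfy $j_p<\log_2L<j_{p+1}$.

The additions leave unchanged the cuts $j_p,j_{p+1},\dots$, the index $\theta[p+4]$, and all layers above $p$. At most two retained layers lie below $p$. They evaluate copies of $Z$ at times smaller than $2^{j_p}\le2^{-\sqrt k}L$, so they are $o(L^H)$ in probability. In layer $p$,

$$
t_p(\theta+\lfloor L\tau_i\rfloor)-t_p(\theta)=L\tau_i+O(2^{-\sqrt k}L).
$$

Conditioning on $\theta$, and using self-similarity and stationarity of increments, we conclude that

$$
\big(L^{-H}Y^*(\lfloor L\tau_i\rfloor)\big)_{i\le m}\longrightarrow\big(Z(\tau_i)\big)_{i\le m} \tag{9}
$$

in law, when both $\theta$ and the table are random.

*One table suffices.* Let $f$ be bounded and Lipschitz. Let $F_L$ be the average over $\theta$ of $f$ applied to the left side of Eq. (9), with the layers below $k-2$ omitted. A copy $Z^{k',i}$ is consulted with probability at most $(m+1)2^{-2k'-9}$, so changing it moves $F_L$ by $O(4^{-k'})$. The squares of these bounds, summed over $i$ and over $k'\ge k-2$, total $O(4^{-k})$. The bounded difference inequality (McDiarmid 1989) gives, for some constant $C$,

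$$
\mathbb P\big(|F_L-\mathbb EF_L|>1/k\big)\le2\exp\big[-4^k/(Ck^2)\big].
$$

At most $2^{(k+1)^2}$ integers $L$ correspond to each $k$, so these probabilities are summable in $L$. By the Borel–Cantelli lemma, almost every table satisfies Eq. (9) for all rational times and for a countable convergence-determining family of $f$. Tightness of $n^{-H}Y^*(n)$ and stationarity of increments extend the convergence to all real times and real $L$. We fix one such table.

*Three symbols suffice.* As $n$ increases, $P_k(\theta+n)$ changes only when $\theta+n$ is divisible by $2^{k^2}$. Replace each such jump by unit steps in each coordinate, taken at the next available sites where $\theta+n$ has exactly $k$ trailing zeros. Fix $0<\delta<1-\max_iH_i$. By the clipping, if $k_0$ is large enough, the steps are finished within $2^{(1-\delta)k^2}$ sites.

Call the modified layer $\tilde P_k$. It is a function of $\theta\bmod2^{(k+5)^2}$. Set

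$$
X_n=\sum_{k\ge k_0}[\tilde P_k(\theta+n)-\tilde P_k(\theta+n-1)].
$$

At most one term is nonzero, so $X_n\in\{-1,0,1\}^r$. Being a function of the counter, the series is stationary and ergodic.

Since $\mathbb P(\tilde P_k\ne P_k)=O(2^{-\delta k^2})$, the sum $E(\theta)=\sum_k(\tilde P_k-P_k)(\theta)$ is finite almost surely. The partial sums of $X$ equal $Y^*(n)+E(\theta+n)-E(\theta)$. The correction is tight, so $X$ is in the class of $Z$.

*The entropy.* Let $k^2\le\log_2N<(k+1)^2$. The layers up to $k+1$ are determined by the first $(k+6)^2$ digits, whose entropy is $\ln N+O(\sqrt{\ln N})$. A layer $k'\ge k+2$ contributes anything to $X_1,\dots,X_N$ only with probability

$$
O\big(N2^{-k'^2}+2^{-\delta k'^2}\big)=O(4^{-k'}),
$$

and its contribution takes at most $2^{(k'+5)^2}$ values. Its entropy is therefore $O(k'^2\,4^{-k'})$, which is summable. This proves the bound on $S(N)$. The entropy rate vanishes, so $I_{\rm pred}(N)=S(N)$. ∎

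## 6. Reaching the floor: examples

Theorems 2 and 3 show that the least coefficient is exactly one for every noise-driven $Z$ with $\kappa(Z)\ge1$. We now prove the rest of Theorem 4.

### 6.1 Fractional Brownian motion

For a single component, consider the jointly stationary Gaussian processes $\xi^\pm(u)=e^{-Hu}Z(\pm e^u)$. The Appendix shows that they have a common spectral density $f$, which is continuous, positive and $O(|\nu|^{-1-2H})$. Their cross spectrum is $f\chi$, where

$$
\chi(\nu)=\frac{\cos\pi H}{\cosh\pi\nu},\qquad-\frac1{4\pi}\int_{-\infty}^{\infty}\ln[1-\chi(\nu)^2]\,d\nu=\frac12\Big(H-\frac12\Big)^2 . \tag{10}
$$

Sample both processes at spacing $\tau=(\ln2)/m$. The sampled sequences $\xi^++\xi^-$ and $\xi^+-\xi^-$ are independent, and their spectra are bounded away from zero. The Szegő–Kolmogorov formula for Gaussian entropy rates then gives the mutual information of the samples, per unit of $u$, as

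$$
-\frac1{4\pi}\int_{|\nu|<\pi/\tau}\ln[1-\chi_\tau(\nu)^2]\,d\nu,\qquad\chi_\tau(\nu)=\frac{\sum_j(f\chi)(\nu+2\pi j/\tau)}{\sum_jf(\nu+2\pi j/\tau)} .
$$

Finite features approach this rate. To see this, round a stationary Gaussian sequence of dimension $q$ to a grid of mesh $\Delta$. Its entropy rate plus $q\ln\Delta$ is never below the differential entropy rate. It converges to that rate as $\Delta\to0$, by subadditivity over long fixed blocks. The terms in $\ln\Delta$ cancel in Eq. (3). Merging the rare large values into one symbol then changes the rates arbitrarily little.

Taking $m$ consecutive rounded samples as a feature, we see that $\kappa$ is at least the displayed integral. As $m\to\infty$ we have $\chi_\tau\to\chi$ pointwise, so Fatou's lemma gives $\kappa\ge\frac12(H-\frac12)^2$.

For independent components we combine their features and obtain

$$
\kappa(Z)\ge\kappa_0=\frac12\sum_i\Big(H_i-\frac12\Big)^2 .
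$$

If $\kappa_0\ge1$, the series of Theorem 3 has coefficient one. If $\kappa_0<1$, independent copies of the sequences in Eq. (1) form a member of the class with coefficient $\kappa_0$, and Theorem 2 then forces $\kappa(Z)=\kappa_0$. This proves Theorem 4(a). ∎

Two consequences concern non-Gaussian series, for which Eq. (1) is not available.

**Corollary.** *(i) Let $W$ be the sequence of Section 2, with $0<d<\frac12$. Obtain $X$ by passing each $W_n$ through a fixed memoryless channel, and suppose that $\mathbb E[W_0|X_0]$ is not almost surely zero. Then $I_{\rm pred}(N)\sim\frac12d^2\ln N$ for $X$.*

*(ii) In the stationary nearest-neighbor symmetric exclusion process on $\mathbb Z$, with density in $(0,1)$, let $X_n$ be the net current across a fixed bond during $(n-1,n]$. Then $c(X)\ge1/32$.*

*Proof.* In (i), the upper bound is data processing applied to Eq. (1). For the lower bound take $\varphi(X_n)=\mathbb E[W_n|X_n]$. This is the sum of three terms: a positive multiple of $W_n$, a function of $W_n$ whose Hermite expansion starts at degree two or higher, and uncorrelated channel noise.

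The correlations of $W$ are $O(k^{2d-1})$, and those of the second term are bounded by a constant times their squares. So the sums of the last two terms have variance $O(n+n^{4d}\ln n)=o(n^{2d+1})$. Thus $X$ is in the class of fractional Brownian motion with $H=\frac12+d$, as in Taqqu (1975), and Theorem 2 applies.

In (ii), the integrated current, divided by the fourth root of time, converges to a multiple of fractional Brownian motion with $H=1/4$ (Peligrad and Sethuraman 2008). ∎

Part (i) covers any threshold detector, and any model neuron that fires independently with a probability strictly increasing in the stimulus $W_n$. However noisy the neuron is, it keeps the whole leading term of the predictive information.

### 6.2 Heavy tails

Let $J$ be a symmetric $\alpha$-stable Lévy process with $J(0)=0$. Take $1<\alpha<2$ and $1/\alpha<H<1$, and put $d=H-1/\alpha$. Linear fractional stable motion is

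$$
Z(t)=\int\big[(t-u)_+^d-(-u)_+^d\big]\,dJ(u)=d\int\big[(t-u)_+^{d-1}-(-u)_+^{d-1}\big]J(u)\,du . \tag{11}
$$

The second form follows by integration by parts (Takashima 1989). It converges absolutely, because almost surely $|J(u)|=O(|u|^{1/\alpha+\epsilon})$ at infinity for every $\epsilon>0$.

For $t>0$, write

$$
Z(t)=d\int_0^t(t-u)^{d-1}J(u)\,du+V(t),
$$

where $V$ is the contribution of $u<0$ and is smooth on $(0,\infty)$. Then $\int_0^t(t-u)^{-d}Z(u)\,du$ is a positive multiple of $\int_0^tJ(u)\,du$ plus a smooth function of $t>0$. Its kinks reveal the jumps of $J$, and $J$ is determined by its jumps. By stationarity, the increments of $Z$ on any interval determine those of $J$ on that interval.

In particular, the future of $Z$ determines $V$. Now

$$
V'(t)=d(d-1)\int_0^\infty(t+u)^{d-2}J(-u)\,du=\frac{d(d-1)}{\Gamma(2-d)}\int_0^\infty e^{-tz}z^{1-d}\int_0^\infty e^{-zu}J(-u)\,du\,dz .
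$$

Inverting two Laplace transforms recovers $J$ on the negative half-line.

Thus $J(-1)-J(-2)$ is a function of the past of $Z$, and also a function of its future. Its copies at successive dyadic scales are independent and have a continuous law. Taking $a=b$ to be a quantization of it into $q$ equally likely values gives $\kappa\ge\log_2q$. Hence $\kappa=\infty$, which proves Theorem 4(b). ∎

### 6.3 Limits with finite information across a gap

Assume the conditions of Theorem 4(c) and $\kappa<1$. Let $I_0$ be the finite mutual information in those conditions. Put

$$
X_n=\lfloor Z(n)-Z(n-1)+U_n\rfloor,
$$

with independent $U_n$ uniform on $[0,1]^r$. Given $Z$, the rounding errors are independent, centered and bounded. Their sums are of order $\sqrt n=o(n^{H_i})$, so $X$ is in the class of $Z$. The logarithmic moment makes $S(1)$ finite.

Let $a$ and $b$ be features of the increments on $[-N,-1]$ and $[1,N]$. Choose an integer $p$ with $TN\le2^p<2TN$. By self-similarity,

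$$
S(a_0\mid a_p,a_{2p},\dots)\ge S(a)-I_0 .
$$

Conditional entropy is subadditive, so $n$ terms of $(a_{kp})_k$ share at least $n[I(a;b)-I_0]$ nats with the corresponding terms of $(b_{kp})_k$. Therefore $I(a;b)\le\kappa\ln(2TN)+I_0$.

Take the supremum over $a$ and $b$, and allow for the two symbols next to the origin. This gives

$$
2S(N)-S(2N)\le\kappa\ln(2TN)+I_0+2S(1).
$$

Summing over dyadic multiples of $N$,

$$
I_{\rm pred}(N)=\sum_{k\ge0}2^{-k-1}\big[2S(2^kN)-S(2^{k+1}N)\big]\le\kappa\ln N+O(1).
$$

Theorem 2 supplies the matching lower bound. This completes the proof of Theorem 4. ∎

## 7. Relation to earlier work

Grassberger (1986) identified the slow approach of the entropy to extensivity as a sign of complexity, and found a logarithmic divergence at the onset of chaos. For Gaussian series the connection between long memory and infinite past–future information is well understood (Li 2006; Ding and Xiang 2016; Feutrill and Roughan 2021), and Eq. (1) is a standard calculation. Norros and Saksman (2009) studied the information between intervals of fractional Brownian motion. Gaussian block entropies have also been used to describe time records of diffusive systems (Wang, Liang, and Yang 2026).

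Those calculations take the observed series itself to be Gaussian. Without that assumption a slowly decaying covariance is compatible with bounded predictive information, as renewal processes show (Marzen and Crutchfield 2016). Theorems 1 and 2 show that a scaling limit does constrain the predictive information, with no further condition on the series.

The closest predecessor of Theorem 1 is the classical fact that strongly mixing sequences have only stable limits (Ibragimov and Linnik 1971). A mixing sequence with bounded predictive information is strongly mixing (see Bradley 2005). Together these facts give divergence, but no rate. Theorem 1 replaces boundedness by $o(\ln N)$ along a subsequence and drops the mixing assumption. Taking $d$ small in Eq. (1) shows that no positive multiple of $\ln N$ could replace $o(\ln N)$.

It is known that any aperiodic dynamical system can imitate various limit laws (Burton and Denker 1987; Lacey 1991; Volný 1999; Thouvenot and Weiss 2012). The layered construction of Section 5 belongs to this tradition. Theorem 3 adds an entropy bound with the optimal leading constant, for every scaling process.

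Several tools are borrowed. Information rates defined through finite partitions go back to Pinsker (1964). Splitting an entropy over the digits of a position resembles the local entropy averages of Hochman and Shmerkin (2012). Locating a block within a long recording is familiar from Wyner and Ziv (1989), and approximation by local functions of a noise from Ornstein (1974). The spectral analysis of fractional Brownian motion in logarithmic time appears in Nuzman and Poor (2000).

## 8. Conclusion: what is settled?

Critical exponents do not determine the coefficient of the logarithm. For Gaussian limits with independent components they determine its smallest possible value. In the units of Nemenman (2000), where one learned parameter counts as one, that value is

$$
K^*_{\min}=\min\Big\{\sum_i\big(H_i-\tfrac12\big)^2,\ 2\Big\}.
$$

Every larger value also occurs, since we may append independent copies of the sequences in Eq. (1). The heavy-tailed limits of Section 6.2 have $K^*_{\min}=2$ throughout their range of exponents. So the floor depends on the law of the limit as well as on $H$.

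Theorem 2 can be read as a monotonicity principle for coarse-graining, in the spirit of Zamolodchikov (1986). If a series has $c(X)<1$, the information per scale of a noise-driven limit cannot exceed $c(X)$. Theorem 3 shows that the principle fails exactly at one, where a series has enough predictive information to carry a clock.

Three questions remain open. We have not shown that $\kappa<1$ is attained for noise-driven limits outside the cases of Theorem 4. For limits that are not noise-driven, we have only Theorems 1 and 3. And we do not know whether physical series such as the exclusion current sit on the floor of their class.

## Appendix: the spectrum in logarithmic time

Up to a constant, the covariance of fractional Brownian motion is

$$
\int(e^{it\omega}-1)(e^{-it'\omega}-1)\,|\omega|^{-2H-1}\,d\omega .
$$

Substitute $\omega=\pm e^v$, and put $k_\pm(v)=(e^{\pm ie^v}-1)e^{-Hv}$. The covariance of $\xi^+(u)$ and $\xi^+(u')$ becomes

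$$
\sum_\pm\int k_\pm(u+v)\,\overline{k_\pm(u'+v)}\,dv .
$$

The same formula holds for $\xi^-$. In the cross covariance the second factor carries the opposite sign. For $0<H<1$,

$$
\hat k_\pm(\nu)=\int_0^\infty(e^{\pm i\omega}-1)\,\omega^{-H-1+i\nu}\,d\omega=\Gamma(-H+i\nu)\,e^{\pm i\pi(-H+i\nu)/2}.
$$

The spectrum and the cross spectrum are therefore the same constant multiple of

$$
|\hat k_+|^2+|\hat k_-|^2=2|\Gamma(-H+i\nu)|^2\cosh\pi\nu
\qquad\text{and}\qquad
2\,{\rm Re}\,\hat k_+\overline{\hat k_-}=2|\Gamma(-H+i\nu)|^2\cos\pi H .
$$

Their ratio is $\chi$, and Stirling's formula gives the decay of $f$.

For $0\le\phi<\pi/2$, let

$$
\mathcal I(\phi)=-\int_{-\infty}^{\infty}\ln\Big(1-\frac{\sin^2\phi}{\cosh^2\pi\nu}\Big)\,d\nu .
$$

Differentiating and substituting $z=\tanh\pi\nu$,

$$
\mathcal I'(\phi)=\frac{2\sin\phi\cos\phi}{\pi}\int_{-1}^1\frac{dz}{\cos^2\phi+z^2\sin^2\phi}=\frac{4\phi}{\pi}.
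$$

Hence $\mathcal I(\phi)=2\phi^2/\pi$. Taking $\phi=\pi|H-\frac12|$ gives Eq. (10).
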